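# A Product Law for Crowd-sourcing via Graphon Estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the inference of binary answers from $k$ responses per task, when worker $j$ solves task $i$ with an unknown probability $F_{ij}\ge 1/2$. Errors are weighted by the collective intelligence of the task. Majority voting then has worst-case loss of order $k^{-1/2}$, and plugging in a graphon estimate with root mean squared error $\psi$ gives order $\psi^2$.

We show that the gains from voting and from estimation multiply. For any latent variable model closed under pointwise maxima, any graphon estimator with error $\psi$ yields loss $\tilde O(\psi/\sqrt k+1/k)$. The proof applies the estimator to superpositions of many independent instances. We then show that $\psi/\sqrt k$ is the minimax rate, up to logarithms, for the Lipschitz, finite-type and low-rank models of Lee and Shah, and that one rule attains all three rates.

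That rule is not efficient. We also give a tuning-free semidefinite program with a guarantee for every $F\ge1/2$. With equally many tasks and workers, its rates match low-degree lower bounds in all three models. For fully observed Lipschitz models with $d$-dimensional features, the minimax rate is $k^{-1/2-1/(d+1)}$ and the program attains $k^{-1/2-1/(2d+2)}$.

**KEYWORDS:** Crowdsourcing, Graphon estimation, Minimax rates, Semidefinite programming, Low-degree polynomials

## 1 INTRODUCTION

### 1.1 Background

Workers on a crowd-sourcing platform specialize, so one reliability parameter per worker describes them poorly. Lee and Shah [1] proposed a separate parameter for each task-worker pair, subject only to regularity conditions from graphon estimation. Their aim was to convert any guarantee for estimating this matrix into a guarantee for inferring the answers.

Their conversion sums each row of the estimated matrix, and its bounds do not improve on majority voting. In a later version [2], they observe that direct use of a graphon estimator is unlikely to do so. They improve on majority voting in one block-diagonal model, and ask when improvement is possible in general.

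The obstacle is visible in a simple case. If each task has a fraction $k^{-1/2}$ of experts and everyone else guesses, majority voting is unreliable. Yet the zero matrix estimates the signal with error $k^{-1/4}$. An accurate estimate can therefore say nothing about who the experts are.

### 1.2 Contributions

**A general reduction.** Theorem 5.1 shows that, up to logarithms and an additive $1/k$,

$$\text{crowd-sourcing loss}\ \lesssim\ (\text{majority voting rate})\times(\text{graphon estimation RMSE}).$$

The estimator is a black box. The structural assumption is closure under entrywise maxima once the latent features are fixed. Many sparse instances can then be superposed into a dense one, which the estimator cannot ignore.

**Minimax rates.** Theorem 5.4 shows that this product is the correct rate for Lipschitz, finite-type and low-rank matrices. It holds whenever there are at least as many tasks as workers, and the rule need not know which model applies.

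**Polynomial time.** Theorem 5.7 gives a semidefinite program whose mistakes always form a submatrix with spectral norm at the noise level. Theorem 5.9 gives matching low-degree lower bounds.

For example, take a fully observed $k\times k$ Lipschitz model with three-dimensional task and worker features. Majority voting and the plug-in bound both give $k^{-1/2}$. The program gives $k^{-5/8}$, and the minimax rate is $k^{-3/4}$.

### 1.3 Organization

Section 2 fixes the model and Section 3 reviews earlier work. The inference rules are in Section 4, their guarantees in Section 5, and the proofs in Section 6. Section 7 discusses limitations.

### 1.4 Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_{\rm op}$ for the spectral norm. Matrix inequalities and maxima are entrywise. The matrix $H_S$ equals $H$ on the rows in $S$ and is zero elsewhere. Mutual information, in nats, is $I(\cdot\,;\cdot)$. Constants $c,C,C_0,C_1$ are positive and universal, except that $C$ may depend on the feature dimensions in Lipschitz statements.

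## 2 SETUP

### 2.1 Model and Problem Statement

There are $T$ tasks with unknown answers $a\in\{-1,1\}^T$, and $W\le T$ workers. Each pair is assigned independently with probability $p$. Define the *skill matrix* by $H_{ij}=2F_{ij}-1$. The responses are independent, with

$$M_{ij}=\begin{cases}a_i&\text{with probability }p(1+H_{ij})/2,\\-a_i&\text{with probability }p(1-H_{ij})/2,\\0&\text{with probability }1-p.\end{cases}$$

Let $\mathsf P_{H,p}$ be the law of $M$ when all answers equal $1$. The expected number of responses per task is $k=pW$. We assume $k\ge3$ and put $\Lambda=\ln k$.

### 2.2 Performance Metric

The collective intelligence of task $i$ is $\sigma_i^2=\frac1W\sum_jH_{ij}^2$. We use the weighted loss of [4], also considered in [1]. With $S=\{i:\hat a_i\ne a_i\}$, it is

$$\mathcal L=\frac1T\sum_{i\in S}\sigma_i^2=\frac{\|H_S\|^2}{TW}.$$

If every $\sigma_i^2\ge\sigma^2$, the fraction of wrong answers is at most $\mathcal L/\sigma^2$. The minimax risk of a class $\mathcal C$ is $R(\mathcal C)=\inf_{\hat a}\sup_{H\in\mathcal C,\,a}\mathbb E\mathcal L$.

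### 2.3 Operating Assumptions

The general reduction uses the following condition. Think of $z$ as the list of latent features.

**Condition 2.1.** *The matrix $H$ belongs to one of finitely many known families $\mathcal H_z\subseteq[0,1]^{T\times W}$, each closed under entrywise maxima. Numbers $\kappa_z\ge1$ are given with $\sum_ze^{-\kappa_zT}\le1$.*

Suppose that $H_{ij}=f(t_i,w_j)$, that each feature takes at most $n$ values, and that $f$ ranges over a class closed under maxima. Then the condition holds with $\kappa_z=1+2\ln n$. Examples are Lipschitz functions on any metric space, coordinatewise monotone functions, and convex functions.

We compute rates for three classes taken from [1], allowing arbitrary latent features.

**Condition 2.2.** *The matrix $H\in[0,1]^{T\times W}$ satisfies one of the following.*

1. *Lipschitz: $H_{ij}=f(t_i,w_j)$, where $t_i\in[0,1]^{d_1}$, $w_j\in[0,1]^{d_2}$, and $f$ is $1$-Lipschitz in the sup norm with values in $[0,1]$.*
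2. *Finite types: $H$ has at most $r_1\le T$ distinct rows and at most $r_2\le W$ distinct columns.*
3. *Low rank: $H$ has rank at most $r$, where $1\le r\le W$.*

### 2.4 An Essential Assumption

Throughout, $H\ge0$: no worker is worse than a coin flip. This is the entrywise identifiability assumption of [1], with equality allowed as in [4].

The weaker assumption used for the results of [1], positive row averages, admits no uniform guarantee in this loss. Let $v\in\{-1,1\}^W$ sum to zero and set $H^\pm_{ij}=\eta\pm(1-\eta)v_j$. As $\eta\downarrow0$, the instances $(H^+,a)$ and $(H^-,-a)$ become indistinguishable while $\sigma_i^2\to1$.

## 3 RELATED WORKS

Karger, Oh and Shah [3] showed that collective intelligence determines the budget in the Dawid–Skene model. Shah, Balakrishnan and Wainwright [4] proved the rate $\tilde\Theta(1/k)$ for matrices that are monotone after permutation, and noted the $k^{-1/2}$ loss of majority voting. Pilliat [5] attained the optimal rate in polynomial time when workers are totally ordered, refuting a conjectured computational gap. These models exclude specialization. The algorithms of [2, 6] allow it, but require worker types that can be clustered.

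Optimal estimation rates for block models and smooth graphons are in [7, 8], and for low-rank matrices in [9]. An estimate of $\mathrm{Diag}(a)H$ with RMSE $\psi$ gives loss at most $4\psi^2$, by comparing the norms of the positive and negative parts of each row. The benchmark from existing methods is thus $\min(k^{-1/2},\psi^2)$. Our rate is smaller throughout $k^{-1/2}<\psi<1$.

We borrow several techniques.

- The duality between fractional covers and priors is used as in [10, 11].
- Decoding superpositions by medians resembles the sketches of [12].
- The low-rank argument uses leverage-score sampling [13].
- The statistical lower bound is a second-moment calculation as in [14].
- The low-degree bound uses the cumulant method of Schramm and Wein [15], in the dual form of [16], on the specialization model of [2]. Luo and Gao [17] applied that method to graphon estimation.

## 4 ALGORITHM

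A *certificate* is a pair $(B,y)$ with $B\in[0,1]^{T\times W}$ and $y>0$. It *fits* $(H,S)$ if $B=B_S$ and

$$\|H_S\|^2-\|H_S-B\|^2=2\langle B,H\rangle-\|B\|^2\ \ge\ y.$$

We call the left side the *gain* of $B$. A *dictionary* $g$ assigns nonnegative weights to finitely many certificates. It *covers* $(H,S)$ if the certificates fitting $(H,S)$ have total weight at least $1$. Covering is preserved when $S$ is enlarged. Define

$$\mathrm{cost}(g)=\sum_{(B,y)}g(B,y)\,e^{-py/36}.$$

**Rule A.** A certificate *objects* to $x\in\{-1,1\}^T$ if

$$\langle B,\mathrm{Diag}(x)M\rangle<-p(\|B\|^2+y)/4.$$

Output an $x$ that minimizes the total weight of objections.

**Rule B.** Minimize $t$ over $x\in[0,1]^T$ and matrices $X^+,X^-\ge0$, subject to

$$\|\mathrm{Diag}(x)M-X^+\|_{\rm op}\le t,\qquad\|\mathrm{Diag}(1-x)M+X^-\|_{\rm op}\le t.$$

Output $\hat a_i=1$ if $x_i\ge1/2$, and $\hat a_i=-1$ otherwise. This is a semidefinite program of polynomial size.

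### 4.1 Choice of Subroutine ESTIMATOR

The graphon estimator is used only to construct the dictionary for Rule A. It may know the latent features and the true answers. Put $q=p/(6000\Lambda)$.

**Property 4.1.** *For every $z$ and $S\subseteq[T]$, there is an estimator $\hat H$ that, given a sample from $\mathsf P_{H_S,q}$, satisfies*

$$\mathbb E\|\hat H-H_S\|^2\le\psi_z^2\,TW\qquad\text{for all }H\in\mathcal H_z.$$

For $S=[T]$ this says that the RMSE is at most $\psi_z$. For smaller $S$ it asks for the same bound on the total squared error. By clipping, we may assume $\hat H\in[0,1]^{T\times W}$ and $\hat H=\hat H_S$.

## 5 MAIN RESULTS

**Theorem 5.1 (product law).** *Assume Condition 2.1 and Property 4.1. There is a dictionary of cost at most $e^{-2T}$ for which Rule A satisfies, for every $H$ and $a$, with probability at least $1-e^{-T}$,*

$$\mathcal L\le C\min_{z:\,H\in\mathcal H_z}\left(\psi_z\sqrt{\frac{\kappa_z}{k}}+\frac{\kappa_z}{k}\right).$$

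Since $e^{-T}\le1/k$, the bound also holds in expectation. The proof rests on two lemmas.

**Lemma 5.2.** *Let $S$ be the set of mistakes of Rule A. With probability at least $1-2\,\mathrm{cost}(g)$, the dictionary $g$ does not cover $(H,S)$.*

**Lemma 5.3 (superposition).** *Let $\mathcal H\subseteq[0,1]^{T\times W}$ be closed under maxima. Suppose an estimator with entries in $[0,1]$ has expected squared error at most $\delta^2$ under $\mathsf P_{U,q}$, for every $U\in\mathcal H$. Let $H$ have a finitely supported law on $\mathcal H$ with mean $\mu$. For every integer $m\ge1$ and odd $J\ge1$, there is a random $B\in[0,1]^{T\times W}$ with*

$$I(H;B)\le Jq\,\mathbb E\|H\|^2,\qquad\mathbb E\|H-B\|^2\le24m\|\mu\|^2+\frac{40\delta^2}{m}+TWe^{-J/8}.$$

Balancing $m$ gives error of order $\delta\|\mu\|$. If $\|\mu\|^2$ is much larger than $T/p$, voting with weights $\mu$ already works. Otherwise $\delta\|\mu\|/(TW)\lesssim\psi/\sqrt k$, which is the product.

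### 5.1 Minimax Rates

Let $d=\min(d_1,d_2)$ and

$$h_*=\min\left\{(kT)^{-\frac1{d_1+d_2+2}},\ (pT)^{-\frac1{d_1+2}},\ k^{-\frac1{d_2+2}}\right\}.$$

Define $\psi$, $\ell$ and $\varphi$ by the table.

| Class | $\psi$ | $\ell$ | $\varphi$ |
|---|---|---|---|
| Lipschitz | $\max(k^{-1/2},h_*)$ | $\Lambda$ | $k^{-1/(2d+2)}$ |
| Finite types | $\min\big(1,\ k^{-1/2}+\sqrt{r_1r_2/(kT)}\big)$ | $\ln(kr_1r_2)$ | $\min\big(1,\min(r_1,r_2)/\sqrt k\big)$ |
| Low rank | $\min(1,\sqrt{r/k})$ | $\Lambda^2$ | $\min(1,r/\sqrt k)$ |

Up to logarithms, $\psi$ is the familiar RMSE for estimating the matrix [7, 8, 9], obtained by block approximation in the Lipschitz case. The proofs do not use this interpretation.

**Theorem 5.4.** *For each class $\mathcal C$ in Condition 2.2,*

$$c\,\frac{\psi}{\sqrt k}\le R(\mathcal C)\le C\ell\,\frac{\psi}{\sqrt k}.$$

*Rule A attains all the upper bounds with one dictionary that depends only on $(T,W,p)$.*

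In particular, a Lipschitz model with $T\ge k^{(d_1+d_2)/2}$ has risk $O(\ln k/k)$. Up to the logarithm, this is the rate for a crowd whose skills are known.

Low-rank matrices are not closed under maxima, so they need a separate lemma.

**Lemma 5.5.** *Let $r\le k$ and $\Gamma=C_1\Lambda^2\sqrt r\,T/p$, with $C_1$ large enough. Some dictionary of cost at most $2e^{-4T}$ covers every $(H,S)$ with $\mathrm{rank}(H)\le r$ and $\|H_S\|^2\ge\Gamma$.*

All three lower bounds come from one construction.

**Lemma 5.6.** *Let $n\le\sqrt k$ be a positive integer such that $n=1$ or $n^2\le r_1r_2/T$. Put $\tau=n/(10\sqrt k)$. The class of $\{0,\tau\}$-valued matrices with at most $r_1$ task types and $r_2$ worker types has minimax risk at least $n/(800k)$. For $n=1$ the constant matrix suffices.*

This construction also shows that closure under maxima cannot simply be dropped from Theorem 5.1. Take $r_1=T$, $r_2=W$ and $n=\lfloor\sqrt k\rfloor$. On the matrices used in the proof, the zero estimator has RMSE $O(k^{-1/4})$, but the risk is at least $ck^{-1/2}$.

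### 5.2 Results in Polynomial Time

**Theorem 5.7.** *For every $H\in[0,1]^{T\times W}$, the set $S$ of mistakes of Rule B satisfies*

$$\|H_S\|_{\rm op}^2\le32\,p^{-2}\|M-\mathbb EM\|_{\rm op}^2.$$

**Corollary 5.8.** *Suppose $pT\ge\ln T$. If $0\le B\le H\le B+h$ for a matrix $B$ of rank $r$ and a scalar $h$, then Rule B has*

$$\mathbb E\mathcal L\le C\left(\frac rk+\frac h{\sqrt k}\right).$$

*Hence $\mathbb E\mathcal L\le C\varphi/\sqrt k$ on each class of Condition 2.2. If all rows of $H$ are monotone in a common ordering of the workers, then $\mathbb E\mathcal L\le C\ln W/k$.*

The last statement recovers the rate of [5], up to logarithms, with a rule that does not use the ordering assumption.

**Theorem 5.9.** *Let $T=W$ and let $\mathcal C$ be a class in Condition 2.2. Let $f_1,\dots,f_T$ be polynomials of degree at most $D$ in the responses, whose coefficients may depend on the assignment. Then*

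$$\sup_{H\in\mathcal C,\,a}\ \mathbb E\,\frac1T\sum_i\sigma_i^2(f_i-a_i)^2\ge\frac{c}{(D+2)^4}\cdot\frac{\varphi}{\sqrt k}.$$

For sign-valued outputs, the quantity inside the expectation is $4\mathcal L$. Failure at polylogarithmic degree is standard evidence of computational hardness [15]. It is not a proof against all polynomial-time algorithms.

## 6 PROOFS

We use one observation twice. Each row has squared norm at most $W\le T/p$. So if $\|H_S\|^2\ge\Gamma\ge T/p$, some $S'\subseteq S$ has $\|H_{S'}\|^2\in[\Gamma,2\Gamma]$. It therefore suffices to cover pairs in that range.

**Proof of Lemma 5.2.** Fix a certificate. Let $s=(\|B\|^2+y)/2$ and $X=\langle B,\mathrm{Diag}(a)M\rangle$. On $[0,1/4]$ we have $\cosh u-1\le0.51u^2$ and $\sinh u\ge u$. Since $H\ge0$ and $\|B\|^2\le2s$,

$$\mathbb Ee^{-X/4}=\prod_{i,j}\Big(1+p\big(\cosh\tfrac{B_{ij}}4-1-H_{ij}\sinh\tfrac{B_{ij}}4\big)\Big)\le\exp\Big(0.064\,ps-\tfrac p4\langle B,H\rangle\Big).$$

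Markov's inequality gives $\mathbb P(X<-ps/2)\le e^{-ps/18}\le e^{-py/36}$. If $\langle B,H\rangle\ge s$, it gives the same bound for $\mathbb P(X\le ps/2)$.

Let $N_1$ be the weight of the objections to $a$. Let $N_2$ be the weight of certificates with $\langle B,H\rangle\ge s$ and $X\le ps/2$. Then $\mathbb E(N_1+N_2)\le2\,\mathrm{cost}(g)$.

A certificate fitting $(H,S)$ has $\langle B,H\rangle\ge s$ and $\langle B,\mathrm{Diag}(\hat a)M\rangle=-X$. It therefore objects to $\hat a$ unless it is counted in $N_2$. If $(H,S)$ is covered, minimality of $\hat a$ gives $1-N_2\le N_1$. Markov's inequality completes the proof. □

**Proof of Lemma 5.3.** Put $H^1=H$ and draw independent copies $H^2,\dots,H^m$. Let $U=\max_sH^s\in\mathcal H$. Draw $M'\sim\mathsf P_{U,q}$ and let $\hat U$ be the estimator's output on $M'$.

*Information.* Independence of the copies gives

$$\sum_sI(H^s;M')\le I(H^1,\dots,H^m;M')\le\mathbb E\,\mathrm{KL}(\mathsf P_{U,q}\,\|\,\mathsf P_{0,q})\le q\,\mathbb E\|U\|^2\le qm\,\mathbb E\|H\|^2.$$

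By symmetry and data processing, $I(H;\hat U)\le q\,\mathbb E\|H\|^2$. Repeat the experiment $J$ times with the same $H$ and otherwise fresh randomness. The outputs $\hat U^1,\dots,\hat U^J$ are conditionally independent given $H$. Any function $B$ of them therefore satisfies the information bound.

*Error in one experiment.* Fix an entry $e$. Let $R_e=|\hat U_e-U_e|$ and $\delta_e^2=\mathbb ER_e^2$, so that $\sum_e\delta_e^2\le\delta^2$. Define

$$\zeta_e(H^1)=\mathbb E[R_e\mid H^1]-\mathbb ER_e.$$

By symmetry, $\zeta_e(H^s)$ is the orthogonal projection of $R_e$ onto the centered functions of $H^s$. These $m$ subspaces are mutually orthogonal, so Bessel's inequality gives

$$\mathbb E\zeta_e^2\le\delta_e^2/m.\tag{1}$$

Put $\theta_e=m\mu_e+\delta_e$. Since $0\le U_e-H_e\le\sum_{s\ge2}H_e^s$,

$$\mathbb E\big[\,|\hat U_e-H_e|\ \big|\ H\big]\le\theta_e+|\zeta_e(H)|.$$

*Decoding.* Let $\tilde U_e$ be the median of $\hat U^1_e,\dots,\hat U^J_e$, and set $B_e=(\tilde U_e-4\theta_e)_+$. Given $H$, each $\hat U_e^j$ is within $4\theta_e+4|\zeta_e|$ of $H_e$ with probability at least $3/4$. By Hoeffding's inequality, the median is too, except with probability $e^{-J/8}$. When it is,

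$$|B_e-H_e|\le\min(H_e,8\theta_e)+4|\zeta_e|,\qquad\text{so}\qquad(B_e-H_e)^2\le16\theta_eH_e+32\zeta_e^2.$$

Take expectations and sum over $e$. By (1) and Cauchy–Schwarz,

$$\mathbb E\|H-B\|^2\le16m\|\mu\|^2+16\delta\|\mu\|+32\delta^2/m+TWe^{-J/8}.$$

Finally, $16\delta\|\mu\|\le8m\|\mu\|^2+8\delta^2/m$. □

**Proof of Theorem 5.1.** Fix $z$ and $S$. Write

$$\kappa=\kappa_z,\qquad K=\kappa T/p,\qquad\delta=\psi_z\sqrt{TW},\qquad\Gamma=C_0(\delta\sqrt K+K).$$

Let $\mathcal K=\{H_S:H\in\mathcal H_z,\ \Gamma\le\|H_S\|^2\le2\Gamma\}$, and assume it is nonempty. Let $\mathcal A$ be the finite set of certificates with $B=B_S$, entries that are multiples of $1/(2TW)$, and $y\in\{180K,\Gamma/2\}$. Rounding a matrix down to this grid changes its gain by at most $1$.

We claim that for every finitely supported law $\pi$ on $\mathcal K$, some $(B,y)\in\mathcal A$ satisfies

$$\pi\{H:(B,y)\text{ fits }(H,S)\}\ge\exp(4\kappa T-py/36).\tag{2}$$

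Let $\mu$ be the mean of $\pi$.

*Case 1: $\|\mu\|^2\ge1440K$.* The variable $\langle\mu,H\rangle$ has mean $\|\mu\|^2$ and is at most $TW$. So it is at least $\|\mu\|^2/2$ with probability at least

$$\|\mu\|^2/(2TW)\ge1/k\ge e^{-T}.$$

On that event $\mu/2$ has gain at least $\|\mu\|^2/4\ge360K$. Round $\mu/2$ and take $y=180K$. As $py/36=5\kappa T$, this proves (2).

*Case 2: $\|\mu\|^2<1440K$.* The family $\{H_S:H\in\mathcal H_z\}$ is closed under maxima. Apply Lemma 5.3 with $m=\max(1,\lceil\delta/\sqrt K\rceil)$ and an odd $J\in[8\Lambda,10\Lambda]$, and replace $B$ by $B_S$. Note that $TWe^{-J/8}\le K$. For $C_0$ large enough,

$$\mathbb E\|H-B\|^2\le\Gamma/8,\qquad I(H;B)\le20\Lambda q\Gamma=p\Gamma/300.$$

The event $\|H-B\|^2\le\Gamma/4$ thus has probability at least $1/2$. Let $\beta$ be its probability when $H$ and $B$ are drawn independently from their marginals. Data processing gives $I(H;B)\ge\frac12\ln(1/\beta)-\ln2$, so $\beta\ge\frac14e^{-p\Gamma/150}$.

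Hence some fixed value of $B$ has gain at least $3\Gamma/4$ with $\pi$-probability at least $\frac14e^{-p\Gamma/150}$. Round it and take $y=\Gamma/2$. Since $py/36=p\Gamma/72$ and $p\Gamma\ge C_0\kappa T$, (2) follows.

*The dictionary.* Identify members of $\mathcal K$ that are fitted by the same certificates in $\mathcal A$. This leaves a finite zero-sum game with payoff $e^{py/36}\,\mathbb I((B,y)\text{ fits }(H,S))$. By (2) and the minimax theorem, some law $\nu$ on $\mathcal A$ has expected payoff at least $e^{4\kappa T}$ against every member of $\mathcal K$. So

$$g_{z,S}(B,y)=\nu(B,y)\,e^{py/36-4\kappa T}$$

covers every $(H,S)$ with $H_S\in\mathcal K$, at cost $e^{-4\kappa T}$.

The sum of these dictionaries over all $z$ and $S$ costs at most $2^Te^{-3T}\le e^{-2T}$. By Lemma 5.2, with probability at least $1-2e^{-2T}$, we have for every $z$ with $H\in\mathcal H_z$

$$\mathcal L<\frac{\Gamma}{TW}=C_0\Big(\psi_z\sqrt{\kappa_z/k}+\kappa_z/k\Big).\qquad\square$$

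### 6.1 Proofs of the Minimax Rates

**Proof of Lemma 5.5.** Put $K=T/p$ and $s=\sqrt{1200K}$. We may assume $H=H_S$ and $\Gamma\le\|H\|^2\le2\Gamma$. Every certificate below has weight $1$.

*Step 1: large spectral norm.* Suppose $\|H\|_{\rm op}\ge s$. Take nonnegative top singular vectors $u,v$, noting that $u$ vanishes outside $S$. Round them down to multiples of $1/(8\sqrt T)$ and $1/(8\sqrt W)$, obtaining $u',v'$. Each moves by at most $1/8$ in norm, so $u'^\top Hv'\ge3s/4$.

The matrix $su'v'^\top$ therefore has gain at least $s^2/2=600K$. Clipping its entries at $1$ can only increase the gain. There are at most $\binom{9T}T\binom{9W}W\le2^{18T}$ pairs $(u',v')$. With $y=600K$, these certificates cost at most $e^{-4T}$.

From now on, assume $\|H\|_{\rm op}<s$.

*Step 2: small entries contribute little.* Let $H=A\Sigma V^\top$ be a compact singular value decomposition. Using the rows of $A$ and $V$, put $\alpha_i=\|A_i\|^2+1/T$ and $\beta_j=\|V_j\|^2+1/W$. Each sequence sums to at most $2r$.

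Call an entry *heavy* if $pH_{ij}^2>(500\Lambda)^2(\alpha_i+\beta_j)$. The squares of the other entries sum to at most

$$\frac{500\Lambda}{\sqrt p}\sum_{i,j}H_{ij}\big(\sqrt{\alpha_i}+\sqrt{\beta_j}\big)\le\frac{500\Lambda}{\sqrt p}\cdot2s\sqrt{2rT}\le50000\Lambda\sqrt rK.$$

Let $G$ keep only the heavy entries, rounded down to multiples of $1/k$. Then $\Delta=H-G$ satisfies $\|\Delta\|^2\le\eta^2:=50001\Lambda\sqrt rK$.

*Step 3: a sketch.* Select row $i$ independently with probability $\rho_i$, the least power of two that is at least $\min(1,20\Lambda\alpha_i)$. Let $P$ be diagonal, with entry $\rho_i^{-1/2}$ on selected rows and $0$ elsewhere. Define $Q$ independently for the columns, using $\beta_j$.

We use the matrix Chernoff bound [18]. Suppose independent positive semidefinite matrices of order at most $r$ have norms at most $b$, and their sum has mean equal to the identity. Then the sum has an eigenvalue below $1-\epsilon$ with probability at most $re^{-\epsilon^2/(2b)}$.

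Apply this to $A^\top P^2A$ and $V^\top Q^2V$ with $b=1/(20\Lambda)$ and $\epsilon=3/4$. Deterministic summands can be split into pieces of norm at most $b$. This shows that (a) below fails with probability at most $1/5$. By Markov's inequality and $\rho_i\le40\Lambda\alpha_i$, so does each of (b), (c) and (d).

- (a) All singular values of $PA$ and $QV$ are at least $1/2$.
- (b) $\|P\Delta\|^2+\|\Delta Q\|^2+\|P\Delta Q\|^2\le15\eta^2$.
- (c) At most $800\Lambda r$ rows and columns are selected.
- (d) They contain at most $N=p\Gamma/(625\Lambda)$ heavy entries.

Fix a selection satisfying all four. Call $(S,P,Q,PG,GQ)$ the sketch of $(H,S)$.

*Step 4: counting sketches.* The set $S$ and the two selected sets have at most $8^T$ values. Each selected weight has at most $T$ values. Since $r\ln T\le k\ln T\le T\Lambda$, the weights contribute a factor of at most $e^{800\Lambda^2T}$.

The selected rows and columns contain $N'\le800k^2T$ positions. The number of ways to fill them is at most

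$$\sum_{n\le N}\binom{N'}nk^n\le k^{3N}(1+k^{-2})^{N'}\le e^{p\Gamma/200+800T}.$$

For $C_1$ large, there are thus at most $e^{p\Gamma/72-4T}$ sketches.

*Step 5: the sketch nearly determines $H$.* Let $H$ and $H'$ share a sketch, and put $E=H-H'$. By (b), each of $PE$, $EQ$ and $PEQ$ has norm at most $8\eta$.

By (a), the matrix $X=(V^\top Q)^\dagger V^\top$ satisfies $HQX=H$ and $\|X\|_{\rm op}\le2$. Likewise $YPH'=H'$ for some $Y$ with $\|Y\|_{\rm op}\le2$. Hence $(\mathrm{Id}-YP)E(\mathrm{Id}-QX)=0$, that is,

$$E=EQX+YPE-YPEQX.$$

So $\|E\|^2\le(64\eta)^2\le\Gamma/2$ for $C_1$ large.

Choose one representative $H'$ for each sketch and include the certificate $(H',\Gamma/2)$. It fits every pair with that sketch. By Step 4 these certificates cost at most $e^{-4T}$. □

**Proof of Lemma 5.6.** Suppose first that $n\ge2$, and put $b=\lfloor r_2/n\rfloor\ge r_2/(2n)$. Split the tasks into $r_1$ groups and the workers into $nb$ groups, as evenly as possible. Arrange the worker groups in $b$ bundles of $n$.

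Each task group chooses one worker group from each bundle, uniformly and independently. Set $H=\tau$ on the chosen blocks and $H=0$ elsewhere. Then $\tau^2/(2n)\le\sigma_i^2\le2\tau^2/n$ for every task.

The size of any block, multiplied by $p\tau^2$, is at most

$$\gamma=\frac{4kT\tau^2}{r_1nb}=\frac{Tn}{25r_1b}\le1.$$

For an independent copy $H'$,

$$\mathbb Ee^{p\langle H,H'\rangle}\le\Big(1+\frac{e^\gamma-1}n\Big)^{r_1b}\le e^{2\gamma r_1b/n}=e^{0.08T}.$$

For $n=1$, the constant matrix $H\equiv\tau$ satisfies this final bound and the bounds on $\sigma_i^2$.

Draw $a$ uniformly. Let $\mathbb P$ be the resulting law of $(a,M)$, and let $\mathbb Q$ be its law when $H=0$. Then

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\ln\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2=\ln\mathbb E\prod_{i,j}(1+pH_{ij}H'_{ij})\le0.08T.$$

Under $\mathbb Q$, any estimate $\hat a$ is independent of $a$. The variational inequality for relative entropy gives

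$$\tfrac12\,\mathbb E_{\mathbb P}\sum_ia_i\hat a_i\le0.08T+T\ln\cosh\tfrac12\le T/4.$$

The expected number of mistakes is therefore at least $T/4$. So $\mathbb E\mathcal L\ge\tau^2/(8n)=n/(800k)$. □

**Proof of Theorem 5.4.** For the Lipschitz class, put

$$r_1=\min(T,\lceil1/\psi\rceil^{d_1}),\qquad r_2=\min(W,\lceil1/\psi\rceil^{d_2}).$$

The three terms of $h_*$ are the values of $h$ at which $kTh^2$ equals $h^{-d_1-d_2}$, $Wh^{-d_1}$ and $Th^{-d_2}$. Also $kT\psi^2\le TW$. It follows that

$$r_1r_2\le2^{d_1+d_2}kT\psi^2,\qquad\text{and}\qquad r_1r_2\ge kT\psi^2\ \text{ if }\psi=h_*.\tag{3}$$

*Upper bounds.* Let $z$ specify integers $n_1\le T$ and $n_2\le W$, maps $[T]\to[n_1]$ and $[W]\to[n_2]$, and a number $h\in\{0,1/k,\dots,\lceil k\rceil/k\}$. Let $\mathcal H_z$ consist of the matrices whose entries differ by at most $h$ within each resulting block. This family is closed under maxima, and $\kappa_z=3+\ln(n_1n_2)$ satisfies Condition 2.1.

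On each block restricted to $S$, average the responses and divide by $q$. The bias is at most $h$, and the variance is at most $1/q$ divided by the number of entries averaged. So Property 4.1 holds with

$$\psi_z^2=h^2+6000\Lambda\,n_1n_2/(kT).$$

Add the dictionary of Theorem 5.1 to those of Lemma 5.5 for all $r\le k$. The total cost is at most $2e^{-2T}$. By Lemma 5.2, all their conclusions hold together with probability at least $1-1/k$. We apply them as follows.

- Taking $n_1=n_2=1$ and $h\ge1$ gives $\mathcal L\le C/\sqrt k$ for every $H$. This handles $\psi=1$.
- For finite types, take the true partitions and $h=0$.
- For the Lipschitz class, partition the feature spaces into cubes of side at most $\psi$. At most $r_1$ task cubes and $r_2$ worker cubes are occupied, and we may take $h\le2\psi$. By (3), $\psi_z\le C\sqrt\Lambda\,\psi$. Also $\kappa_z\le C\Lambda$.
- For rank $r\le k$, Lemma 5.5 gives $\mathcal L\le C_1\Lambda^2\sqrt r/k$.

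Since $\psi\ge k^{-1/2}$ in every class, these are the stated bounds.

*Lower bounds.* For finite types, apply Lemma 5.6 with

$$n=\max\Big(1,\Big\lfloor\sqrt{\min(k,r_1r_2/T)}\Big\rfloor\Big).$$

For rank $r$, do the same with $r_1=T$ and $r_2=r$.

For the Lipschitz class, take $n=\lfloor\psi\sqrt k\rfloor$. If $\psi=k^{-1/2}$, use the constant matrix. Otherwise (3) shows that the lemma applies. Place the types at distinct points of grids with spacing $\psi$. Since $\tau\le\psi$, any $\{0,\tau\}$-valued function on the product grid is $1$-Lipschitz. It extends to a $1$-Lipschitz function on the cube with values in $[0,1]$.

In each case $n\ge c\psi\sqrt k$. □

### 6.2 Proofs of the Polynomial-Time Results

**Proof of Theorem 5.7.** Let $Z=M-p\,\mathrm{Diag}(a)H$. The choice

$$x=(1+a)/2,\qquad X^+=p\,\mathrm{Diag}(x)H,\qquad X^-=p\,\mathrm{Diag}(1-x)H$$

is feasible with $t=\|Z\|_{\rm op}$. So an optimal solution has $t\le\|Z\|_{\rm op}$.

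For that solution, let $S'=\{i:a_i=-1,\ \hat a_i=1\}$. Restricting the first constraint to these rows gives

$$\|p\,\mathrm{Diag}(x)H_{S'}+X^+_{S'}\|_{\rm op}\le2\|Z\|_{\rm op}.$$

The matrix on the left is entrywise at least $(p/2)H_{S'}\ge0$. The spectral norm is monotone on nonnegative matrices, so $\|H_{S'}\|_{\rm op}\le4\|Z\|_{\rm op}/p$. The second constraint gives the same bound for $S\setminus S'$. Adding the squared bounds proves the theorem. □

**Proof of Corollary 5.8.** The entries of $Z$ are independent, centered, bounded by $2$, and have variance at most $p$. For such a matrix, [19, Corollary 3.12 and Remark 3.13], applied to the symmetric dilation, gives

$$\mathbb P\big(\|Z\|_{\rm op}\ge C\sqrt{pT}+u\big)\le2Te^{-u^2/C}.$$

Hence $\mathbb E\|Z\|_{\rm op}^2\le CpT$. By Theorem 5.7, $\omega=\|H_S\|_{\rm op}/\sqrt{TW}$ satisfies $\mathbb E\omega^2\le C/k$. Solving the program only to additive accuracy $1$ changes just the constant.

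The nuclear norm of $B_S$ is at most $\sqrt r\|B_S\|\le\sqrt r\|H_S\|$. The entries of $H_S$ sum to at most $\sqrt{TW}\|H_S\|_{\rm op}$. Therefore

$$\mathcal L=\frac{\langle H_S,B_S\rangle+\langle H_S,H-B\rangle}{TW}\le\omega\sqrt{r\mathcal L}+h\omega.$$

So $\mathcal L\le r\omega^2+2h\omega$, which proves the first claim.

For low rank and finite types, take the better of $(B,h)=(H,0)$ and $(0,1)$. For the Lipschitz class, partition the feature space of dimension $d$ into cubes of side at most $h=\varphi$. Define $B$ by minimizing $f$ over each cube in that argument. Its rank is at most $\lceil1/\varphi\rceil^d\le2^d\varphi\sqrt k$.

For ordered workers, assume the rows are nonincreasing. Let $v_s$ be the indicator of the first $2^s$ workers, scaled to unit norm. Then

$$\sum_{2^s\le j<2^{s+1}}H_{ij}^2\le(Hv_s)_i^2.$$

Summing over $i\in S$ and $0\le s\le\log_2W$ gives $\mathcal L\le(1+\log_2W)\omega^2$. □

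**Proof of Theorem 5.9.** Put $n=\lfloor\varphi\sqrt k\rfloor$ and $\tau=n/(10(D+2)^2\sqrt k)$. Draw the answers uniformly, and draw types $t_i,w_j$ uniformly from $[n]$, all independently. Set $H_{ij}=\tau\,\mathbb I(t_i=w_j)$.

This matrix lies in $\mathcal C$. In the Lipschitz case, this follows from the grid construction above, because $n\le\varphi^{-d}$ and $\tau\le\varphi$. For task $1$,

$$\mathbb E\big[\sigma_1^2(f_1-a_1)^2\big]=\frac{\tau^2}n\cdot\frac1W\sum_j\mathbb E\big[(f_1-a_1)^2\mid w_j=t_1\big].$$

The other tasks are treated identically. It suffices to show that each conditional expectation is at least $11/12$. Fix $j$, and condition on $w_j=t_1$ and on the set $\Omega$ of assigned pairs.

*Reduction to cumulants.* Let $X=\mathrm{Diag}(a)H$. For $e\in\Omega$, draw independent variables $\xi_e$ equal to $1,-1,0$ with probabilities $\frac14,\frac14,\frac12$. Put $M_e=\xi_e$ if $\xi_e\ne0$. Otherwise let $M_e$ be a fresh random sign with mean $2X_e$. This generates the correct law.

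For a set $\beta$ of pairs, write $\xi^\beta=\prod_{e\in\beta}\xi_e$, and similarly for $M$ and $X$. Let $c_\beta$ be the joint cumulant of $a_1$ and $(X_e)_{e\in\beta}$. Define

$$u=\sum_{\beta\subseteq\Omega,\ |\beta|\le D}2^{|\beta|}c_\beta\,\xi^\beta.$$

We have $\mathbb E[\xi^\beta M^\alpha]=2^{-|\beta|}\mathbb EX^{\alpha\setminus\beta}$ if $\beta\subseteq\alpha$, and $0$ otherwise. For $\alpha\subseteq\Omega$ with $|\alpha|\le D$, the moment-cumulant recursion then gives

$$\mathbb E[uM^\alpha]=\sum_{\beta\subseteq\alpha}c_\beta\,\mathbb EX^{\alpha\setminus\beta}=\mathbb E[a_1X^\alpha]=\mathbb E[a_1M^\alpha].$$

Observed responses are signs, so $f_1$ may be taken multilinear. Thus $\mathbb E[uf_1]=\mathbb E[a_1f_1]$, and $\mathbb E(f_1-a_1)^2\ge1-\mathbb Eu^2$. The monomials $\xi^\beta$ are orthogonal and $c_\emptyset=0$. Averaging over $\Omega$ gives

$$\mathbb Eu^2=\sum_{1\le|\beta|\le D}(2p)^{|\beta|}c_\beta^2.$$

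*Bounding the cumulants.* View $\beta$ as a bipartite graph with $m$ edges. By independence, $c_\beta=0$ unless $\beta\cup\{(1,j)\}$ is connected. In the connected case, let $v\le m$ count its vertices other than task $1$ and worker $j$. There are at most $(2T)^v(m+2)^{2m}$ such graphs.

For $\gamma\subseteq\beta$, both $|\mathbb EX^\gamma|$ and $|\mathbb E[a_1X^\gamma]|$ are at most $\tau^{|\gamma|}n^{-\mathrm{rk}(\gamma)}$. Here $\mathrm{rk}(\gamma)$ is the size of a spanning forest of $\gamma$ after identifying task $1$ with worker $j$. This rank is subadditive, and $\mathrm{rk}(\beta)=v$.

Expand $c_\beta$ as a sum over partitions $\mathcal P$ of its $m+1$ arguments. The coefficients have total absolute value $\sum_{\mathcal P}(|\mathcal P|-1)!\le(m+1)^m$. Hence $|c_\beta|\le(m+1)^m\tau^mn^{-v}$. Using $2T/n^2\ge2$ and $pT=k$,

$$\mathbb Eu^2\le\sum_{m=1}^D\big(2p\tau^2(D+2)^4\big)^m\sum_{v=0}^m\Big(\frac{2T}{n^2}\Big)^v\le2\sum_{m\ge1}25^{-m}=\frac1{12}.\qquad\square$$

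## 7 DISCUSSION

The reduction sought in [1] exists in a form that improves on majority voting, and the improvement factor is the estimator's own RMSE. For Lipschitz, finite-type and low-rank matrices, no rule can do better by more than logarithmic factors. For other classes Theorem 5.1 is only an upper bound, and it need not be sharp.

The reduction is statistical: Rule A takes exponential time. Theorem 5.9 suggests that its rates are out of reach of efficient rules when $T=W$ and $\varphi$ is polynomially larger than $\psi$. This contrasts with totally ordered workers, where there is no gap [5].

Two questions remain open. We have not determined the best polynomial-time rate for Lipschitz models when $T\gg W$. Our bounds also make the fraction of wrong answers decay only polynomially in $k$, so they do not identify the budget for recovering every answer.
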